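# Empirical evolution equations without smoothness: critical dimensions for inference on semilinear parabolic flows

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study inference on the solution of a semilinear heat equation on the $d$-dimensional torus when a lower-order coefficient, such as a drift or a potential, is measured with noise at $n$ uniformly distributed points. The coefficient enters affinely, the nonlinearities are known and analytic, and the solutions are assumed to stay uniformly bounded. The coefficient itself need only be bounded and measurable. We construct an estimator with no bandwidth that recovers spatial averages of the true solution, uniformly in time, at rate $n^{-\min\{1/2,\,2\kappa/d\}}$. Here $\kappa=1$ if the lower-order terms involve the gradient and $\kappa=2$ otherwise. For $d<4\kappa$, the multiplier bootstrap is consistent uniformly over the whole model, and the same holds for point values when $d\le3$. Under explicit nondegeneracy conditions the rate is minimax, and for $d\ge4\kappa$ the limit law has a stable component and the bootstrap fails. An example in $d\ge2$ shows that, when the unknown measurable coefficient is instead the diffusivity, no estimator is uniformly consistent.

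**Keywords and phrases:** Bootstrap, critical dimension, heat flow, minimax rate, stable law, U-statistic, vector field.

## 1. Introduction

An evolution equation $\dot\gamma=v(\gamma)$ becomes *empirical* when the field $v$ has to be learned from data. If the state $\gamma(t)$ is a function of position, the unknown part of $v$ is typically a spatially varying coefficient $\theta$, as in

$$\dot\gamma=\Delta\gamma+f(\gamma,\nabla\gamma)+\theta\cdot g(\gamma,\nabla\gamma)\quad\text{and}\quad\gamma(0)=\varphi. \tag{1.1}$$

The coefficient may be the velocity of a fluid, the absorption rate of a medium or the growth rate of a population. One measures it at scattered points, and wants to predict $\gamma$ with a statement of uncertainty.

Wei and Panaretos (2018) asked whether such statements can be obtained by one method for a broad class of equations. They solve the equation with a smoothed estimate of the field and bootstrap the solution. With nonparametric estimates, their confidence regions cover the flow of the *smoothed* field, at bandwidths bounded away from zero, and they suggested that this scale-space view may be needed for the bootstrap to be valid. For ordinary differential equations, inference on the true curve is possible with several derivatives and a shrinking bandwidth. See Koltchinskii, Sakhanenko and Cai (2007), Arias-Castro and Qiao (2026) and Chang, Hu and Mostajeran (2026). All of these methods start from a good estimate of the field.

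We show that for (1.1), with analytic nonlinearities and a uniform design, this first step can be dropped. We let $\theta$ be an arbitrary measurable function bounded by one, so that it cannot be estimated uniformly consistently in any $L^p$ norm. We insert the raw observations into the equation as point masses, and delete every term in which an observation interacts with itself (Section 2). For spatial averages of the solution, this leads to the following picture. Optimality of the rates and failure of the bootstrap require nondegeneracy conditions, which are stated below.

| Unknown coefficient | Minimax rate | Multiplier bootstrap consistent |
|---|---|---|
| potential, $\theta\gamma$ | $n^{-\min\{1/2,\,4/d\}}$ | exactly when $d\le7$ |
| drift, $\theta\cdot\nabla\gamma$ | $n^{-\min\{1/2,\,2/d\}}$ | exactly when $d\le3$ |

In particular, in the physical dimensions $d\le3$ there are bootstrap bands of width $n^{-1/2}$ for the true solution, even at a single location (Section 3). From the critical dimension on, the closest pairs of design points produce a stable component in the limit (Section 4). For the heat flow with unknown diffusivity considered by Wei and Panaretos, we show that some smoothness or some change of target really is needed (Section 5).

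Several earlier ideas enter. Linear functionals can be estimated at rate $n^{-1/2}$ without smoothness when the design is known (Robins and Ritov, 1997). Removing diagonal terms is the classical device for quadratic functionals (Bickel and Ritov, 1988). It also underlies the spectral estimators of Kong and Valiant (2017) and the Wick formulation of stochastic partial differential equations (Holden et al., 1996). General higher-order corrections are developed by Robins et al. (2008) and, in Banach spaces, by Chang and Kuchibhotla (2026). These expand around a pilot estimate and control the correction terms through their variances. Here there is no accurate pilot for $\theta$ in $L^p$, and the second-order term generally has infinite variance when $d>2\kappa$. Finally, Figari, Orlandi and Papanicolaou (1982) and Bal (2008) prove central limit theorems for equations with rapidly oscillating random potentials in low dimensions. To our knowledge, neither the rates above nor inference on the solution of (1.1) over all bounded measurable coefficients has been obtained before.

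Appendix A develops the analytic estimates, and Appendix B proves the theorems.

## 2. Asymptotic theory for the empirical flow

### 2.1. Notation

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, with heat kernel $p_t$, and fix a horizon $T$. We distinguish two kinds of equation by the gap $\kappa$ between the order of $\Delta$ and that of the remaining terms:

1. $\kappa=1$: $f$ and $g$ are functions of $J\gamma=(\gamma,\nabla\gamma)$.
2. $\kappa=2$: $f$ and $g$ are functions of $J\gamma=\gamma$ alone.

The functions $f$ and $g$ are known and real analytic, with values in $\mathbb R$ and $\mathbb R^k$. The initial condition $\varphi$ is known and smooth. Let $\Theta$ be the set of all measurable $\theta:\mathbb T\to\mathbb R^k$ with $|\theta|\le1$. Solutions $\gamma_\theta$ are understood in the mild sense: $U=J\gamma_\theta$ is continuous on $[0,T]\times\mathbb T$ and, with $K_t=Jp_t$,

$$U(t)=Je^{t\Delta}\varphi+\int_0^tK_{t-s}*\{f(U(s))+\theta\cdot g(U(s))\}\,ds. \tag{2.1}$$

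**Assumption A1.** A solution exists on $[0,T]$ for every $\theta\in\Theta$, and $\sup_{\theta\in\Theta}\|J\gamma_\theta\|_\infty<\infty$.

The data $Z_i=(X_i,V_i)$, $i=1,\dots,n$, are independent with common law $P$, and $n\ge2$. The model $\mathcal P$ consists of all laws for which

$$X\text{ is uniform on }\mathbb T,\qquad E(V\mid X)=\theta(X)\text{ for some }\theta\in\Theta,\qquad E(|V|^3\mid X)\le\sigma^3.$$

The constant $\sigma>1$ is fixed but need not be known. The target is the function

$$\Phi_\theta(t)=\int\gamma_\theta(t,x)\,\mu(dx),\qquad 0\le t\le T.$$

We call it *regional* if $\mu$ is a probability measure with bounded density, and *pointwise* if $\mu=\delta_{x_0}$. For pointwise targets we always take $\kappa=1$. This is no restriction: an equation of the second kind is also of the first kind, and its gradient is bounded by (2.1).

We write $\|\cdot\|_\infty$ for the supremum norm. The space $\mathbb B$ of absolutely continuous complex functions on $[0,T]$ carries the norm $\|b\|=|b(0)|+\int_0^T|\dot b|$. It is a separable Banach algebra.

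### 2.2. The estimator

Lemma 1 in Appendix A shows that, for small bounded $\eta$,

$$\Phi_{\theta+\eta}=\sum_{r\ge0}\int_{\mathbb T^r}H_r^\theta(y_1,\dots,y_r)[\eta(y_1),\dots,\eta(y_r)]\,dy, \tag{2.2}$$

where $H_0^\theta=\Phi_\theta$. Each $H_r^\theta(y_1,\dots,y_r)$ is an $r$-linear map into $\mathbb B$, symmetric under simultaneous permutations of positions and arguments. The kernels $H_r^0$ at $\theta=0$ involve nothing unknown. With $m_n=\lceil\log^2n\rceil$, define the *empirical flow*

$$\hat\Phi_n=\sum_{m=0}^{m_n}w_{n,m}\frac{(n-m)!}{n!}\sum_{i_1,\dots,i_m\text{ distinct}}H_m^0(X_{i_1},\dots,X_{i_m})[V_{i_1},\dots,V_{i_m}]. \tag{2.3}$$

If $f$ and $g$ are linear, one may take $w_{n,m}=1$. For nonlinear equations the Taylor series at zero may diverge at $\theta$, so we use a summation method of Mittag-Leffler type (Hardy, 1949). We fix real weights such that $Q_n(z)=\sum_{m\le m_n}w_{n,m}z^m$ satisfies

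$$\sup_{z\in E}\Big|Q_n(z)-\frac1{1-z}\Big|=O(n^{-1})\quad\text{for every compact }E\subset\mathbb C\setminus[1,\infty). \tag{2.4}$$

Such weights exist. Exhaust the slit plane by star-shaped compact sets $E_j$ that are symmetric about the real axis. On each $E_j$, the error of best polynomial approximation to $1/(1-z)$ decreases geometrically in the degree (Walsh, 1935). At degree $m_n$ it is therefore eventually below $1/n$, and it suffices to let $j$ increase slowly with $n$. One choice of weights serves every equation and every $P$.

### 2.3. Rates of convergence

Put $\delta_n=n^{-\min\{2\kappa/d,\,4/5\}}$ and

$$r_n=\begin{cases}n^{-\min\{1/2,\,2\kappa/d\}}&\text{regional target},\\ n^{-\min\{1/2,\,2/d\}}&\text{pointwise target, }d\ne4,\\ (n^{-1}\log n)^{1/2}&\text{pointwise target, }d=4.\end{cases}$$

**Theorem 1.** Suppose A1 holds, and let $h_1(Z)=H_1^\theta(X)[V]$. Then

$$\sup_{P\in\mathcal P}E\|\hat\Phi_n-\Phi_\theta\|_\infty\le Cr_n$$

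and

$$\sup_{P\in\mathcal P}E\Big\|\hat\Phi_n-\Phi_\theta-\frac1n\sum_{i=1}^n\{h_1(Z_i)-Ph_1\}\Big\|_\infty\le C\delta_n.$$

For pointwise targets, $C$ does not depend on $x_0$.

Integrating over $x_0$ shows that the entire solution is recovered in $L^1(\mathbb T;C[0,T])$ at the pointwise rate.

### 2.4. Lower bounds

The exponent $2\kappa/d$ comes from the singularity of $H_2^\theta$ on the diagonal. Let $G_0(t,x;s,y)$ be the fundamental solution of (1.1) linearized at $\gamma_\theta$. For a regional target put $\psi(s,y)=\int G_0(T,x;s,y)\mu(dx)$, so that $H_1^\theta(y)(T)=\int_0^T\psi(s,y)g(U(s,y))\,ds$. Define the $k\times k$ matrices

$$M_l(y)=\int_0^T\psi(s,y)\,\partial_lg(U(s,y))\,g(U(s,y))^\top ds.$$

Here $\partial_0g$ is the derivative in the argument $\gamma$, and $\partial_lg$, $l\ge1$, is the derivative in the argument $\partial\gamma/\partial x_l$. For $d>2\kappa$, let $N(\omega)=c_d|\omega|^{2-d}$ be the fundamental solution of $-\Delta$ on $\mathbb R^d$, and set

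$$\Lambda_y^\theta(\omega)[v,v']=\begin{cases}\frac12\sum_{l=1}^d\partial_lN(\omega)\,v^\top\{M_l(y)-M_l(y)^\top\}v',&\kappa=1,\\[2pt] \frac12N(\omega)\,v^\top\{M_0(y)+M_0(y)^\top\}v',&\kappa=2.\end{cases}$$

The next condition concerns only the known equation with $\theta=0$.

**Assumption A2.** The function $H_1^0(\cdot)(T)$ is not almost everywhere zero. For a regional target with $d>4\kappa$, $\Lambda^0$ is not identically zero. For a pointwise target with $d\ge4$, $g(J\gamma_0(T,x_0))\ne0$.

**Theorem 2.** Suppose A1 and A2 hold. There is $c>0$ such that

$$\liminf_{n\to\infty}\ \inf_{\tilde\Phi_n}\ \sup_{P\in\mathcal P}P\big(|\tilde\Phi_n-\Phi_\theta(T)|\ge cr_n\big)>0,$$

the infimum being over all estimators. For a regional target with $d>4\kappa$, this remains true when the supremum is restricted to noiseless observations $V=\theta(X)$.

Informally, the two closest design points are about $n^{-2/d}$ apart, so the arrangement of $\theta$ on finer scales cannot be seen. Rearranging $\theta$ at scale $a$ can move the solution by $a^\kappa$.

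## 3. Bootstrapping the empirical flow

Let $W_1,\dots,W_n$ be bounded, positive, i.i.d. weights with mean one and variance one, independent of the data. Write $\bar W$ for their average. The multiplier bootstrap replicate $\hat\Phi_n^\circ$ is (2.3) with $W_iV_i/\bar W$ in place of $V_i$. Let $\hat c_\alpha$ be the conditional $(1-\alpha)$-quantile of $\|\hat\Phi_n^\circ-\hat\Phi_n\|_\infty$.

Denote by $\xi_P$ the centered Gaussian process with the covariance of $h_1(Z)$, and by $d_{BL}$ the bounded Lipschitz distance between laws on $C[0,T]$.

**Theorem 3.** Suppose A1 holds and $d<4\kappa$, which means $d\le3$ for a pointwise target. Then, uniformly over $P\in\mathcal P$,

$$d_{BL}\big(\mathcal L\{\sqrt n(\hat\Phi_n-\Phi_\theta)\},\mathcal L(\xi_P)\big)\to0$$

and

$$E\,d_{BL}\big(\mathcal L\{\sqrt n(\hat\Phi_n^\circ-\hat\Phi_n)\mid Z_1,\dots,Z_n\},\mathcal L(\xi_P)\big)\to0.$$

For every $\alpha\in(0,1)$ and $v_0>0$, we have $\hat c_\alpha=O_P(n^{-1/2})$ and

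$$P\big(|\hat\Phi_n(t)-\Phi_\theta(t)|\le\hat c_\alpha\text{ for all }t\le T\big)\to1-\alpha,$$

uniformly over those $P\in\mathcal P$ with $\sup_t\operatorname{var}\xi_P(t)\ge v_0$.

The band thus covers the true flow, with no undersmoothing condition. Because the statement is uniform, $\theta$ may change with $n$ and may oscillate arbitrarily fast.

## 4. Asymptotics at and above the critical dimension

When $d\ge4\kappa$, the second-order term is no longer negligible. Let $q=d/(d-\kappa)$, which lies in $(1,4/3]$. Let $V,V'$ be conditionally independent responses at the same uniform location $X$, and define

$$c_\pm=\frac1d\,E\int_{S^{d-1}}\big(\Lambda_X^\theta(\omega)[V,V']\big)_\pm^q\,d\omega,$$

where $d\omega$ is surface measure. Let $S$ be the mean-zero $q$-stable variable whose Lévy measure $\nu$ satisfies $\nu\{x:\pm x>L\}=2^{q-1}c_\pm L^{-q}$.

**Theorem 4.** Suppose A1 holds, the target is regional and $d\ge4\kappa$. Fix $P\in\mathcal P$ with $c_++c_->0$. Then

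$$n^{2\kappa/d}\{\hat\Phi_n(T)-\Phi_\theta(T)\}\xrightarrow{d}\begin{cases}S+\xi_P(T),&d=4\kappa,\\ S,&d>4\kappa,\end{cases}$$

with $S$ and $\xi_P$ independent. The conditional law of $n^{2\kappa/d}\{\hat\Phi_n^\circ(T)-\hat\Phi_n(T)\}$ does not converge in probability to this limit.

The condition $c_++c_->0$ holds if $\Lambda^\theta\not\equiv0$ and the conditional covariance of $V$ is nonsingular.

The rate is known and the limit is continuous. Hence subsampling, with subsample size $b\to\infty$ and $b/n\to0$, gives an asymptotically exact interval for $\Phi_\theta(T)$ at each such $P$ (Politis and Romano, 1994, Theorem 2.1). Unlike Theorem 3, this is a statement for fixed $P$.

## 5. Applications

### 5.1. Noisy vector fields

Take $\dot\gamma=\Delta\gamma+\theta\cdot\nabla\gamma$. Then $\gamma_\theta(t,x_0)=E\varphi(Y_t)$, where

$$dY_t=\theta(Y_t)\,dt+\sqrt2\,dB_t\quad\text{and}\quad Y_0=x_0.$$

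This is the integral curve of $\theta$ perturbed by Brownian motion, a simple model for probabilistic tractography. The data are noisy vectors at uniform locations, as in Koltchinskii, Sakhanenko and Cai (2007). The summand in (2.3) may be taken to be

$$\int_{t>s_1>\dots>s_m>0}(p_{t-s_1}*\mu)(X_{i_1})\prod_{j=1}^{m-1}\big\{V_{i_j}\cdot\nabla p_{s_j-s_{j+1}}(X_{i_j}-X_{i_{j+1}})\big\}\,V_{i_m}\cdot\nabla e^{s_m\Delta}\varphi(X_{i_m})\,ds.$$

The estimator is thus a sum over self-avoiding paths through the design points.

Assumption A1 holds by linearity. For $d\le3$, Theorem 3 therefore gives root-$n$ inference on $t\mapsto E\varphi(Y_t)$ for every $\theta\in\Theta$, including fields for which the unperturbed integral curve does not exist.

For regional targets, $M_l(y)=e_lH_1^\theta(y)(T)^\top$, where $e_l$ is the $l$th coordinate vector. So A2 reduces to its first condition. That condition holds, for instance, when $\mu$ is uniform and $\varphi$ is not constant.

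### 5.2. Potentials and reaction rates

For $\dot\gamma=\Delta\gamma+\theta\gamma$ we have $\kappa=2$ and $M_0=H_1^\theta(\cdot)(T)$. Assumption A1 is automatic, and A2 holds if $\varphi>0$.

For the Fisher–KPP equation $\dot\gamma=\Delta\gamma+\theta\gamma(1-\gamma)$ with $0\le\varphi\le1$, the comparison principle gives A1 for every $T$. If $0<\varphi<1/2$, then $g$ and $g'$ are positive along $\gamma_0$, so A2 holds too. In both examples, under these conditions on $\varphi$, regional targets have minimax rate $n^{-1/2}$ exactly when $d\le8$.

### 5.3. Heat flows

In the heat flow of Wei and Panaretos (2018, Section 5.4), the unknown coefficient multiplies the highest derivatives. This corresponds to $\kappa=0$, and nothing like Theorem 1 can hold.

**Theorem 5.** Let $d\ge2$ and $k=1$. Let $\gamma_\theta$ be the weak solution of $\dot\gamma=\nabla\cdot[(1+\theta/2)\nabla\gamma]$ with $\varphi(x)=\cos2\pi x_1$. For a regional target with $\int\varphi\,d\mu\ne0$, no estimator of $\Phi_\theta(T)$ is consistent uniformly over $\Theta$, even from noiseless observations.

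## 6. Future work

Our results concern statistical accuracy. Direct evaluation of (2.3) involves about $n^{m_n}$ terms, and we have not studied faster algorithms.

The known design is used throughout. It would be useful to know how much regularity an unknown design density must have for Theorem 3 to survive.

Finally, the viscosity is fixed here. Letting it vanish with $n$ should connect these results to the slower rates for integral curves of smooth fields.

## Appendix A: Linearized equations and their kernels

Constants $C$ do not depend on $n$, $r$, $\theta$, $P$ or $x_0$. For $t\le T$, the heat kernel satisfies

$$p_t\le Cp_{2t},\qquad|K_t|\le Ct^{\kappa/2-1}p_{2t}. \tag{A.1}$$

We use the Bessel kernels $R_\alpha=\Gamma(\alpha/2)^{-1}\int_0^\infty e^{-t}t^{\alpha/2-1}p_{2t}\,dt$. They are probability densities on $\mathbb T$ with $R_\alpha*R_{\alpha'}=R_{\alpha+\alpha'}\le CR_\alpha$. The value $R_\alpha(x)$ is of order $|x|^{\alpha-d}$, $\log(2+1/|x|)$ or $1$, according as $\alpha<d$, $\alpha=d$ or $\alpha>d$. In particular, $R_\alpha\in L^p$ if $1-1/p<\alpha/d$. Since one of $|w-y|$ and $|w-y'|$ is at least $|y-y'|/2$,

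$$R_\kappa(w-y)R_\kappa(w-y')\le CR_\kappa(y-y')\{R_\kappa(w-y)+R_\kappa(w-y')\}. \tag{A.2}$$

Put $\rho=R_2*\mu$, which is bounded for regional targets. Let $\Theta_\epsilon$ be the convex set of functions $\theta+\eta$ with $\theta\in\Theta$ and $\eta$ complex, $\|\eta\|_\infty<\epsilon$.

**Lemma 1.** Under A1 there is $\epsilon\in(0,1)$ such that the solution map extends to $\Theta_\epsilon$, and (2.2) holds in $\mathbb B$ around every $\vartheta\in\Theta_\epsilon$. Fix $p\in[1,2]$ with $1-1/p<\kappa/d$. Then, uniformly over $\vartheta\in\Theta_\epsilon$,

$$\|H_r^\vartheta\|_{L^p(\mathbb T^r)}\le C^{r+1}, \tag{A.3}$$

$$\|H_1^\vartheta(y)\|\le C\rho(y),\qquad\|H_2^\vartheta(y,y')\|\le C\{\rho(y)+\rho(y')\}R_\kappa(y-y'). \tag{A.4}$$

For $\theta\in\Theta$, the map $\zeta\mapsto H_r^{\zeta\theta}$ is holomorphic into $L^p$ on the $\epsilon$-neighborhood of $[0,1]$.

*Proof. Step 1: regularity in time.* For $\theta\in\Theta$, let $D_a(t)=\|U(t+a)-U(t)\|_\infty$. Change variables from $s$ to $t-s$ in (2.1). Then A1 and (A.1) give

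$$D_a(t)\le Cat^{-1/2}+C\int_0^t(t-s)^{-1/2}D_a(s)\,ds.$$

The singular Grönwall inequality (Henry, 1981, Lemma 7.1.1) yields $D_a(t)\le Cat^{-1/2}$. Hence the components of $U(\cdot,x)$ are bounded in $\mathbb B$, uniformly in $x$ and $\theta$.

*Step 2: the linearized equation.* Take a real ball containing the values of all $J\gamma_\theta$, $\theta\in\Theta$. For some $\tau>0$, $f$ and $g$ are bounded and holomorphic on its complex $3\tau$-neighborhood. They are Lipschitz on the $2\tau$-neighborhood, so solutions with values there are unique.

Suppose that $\|\vartheta\|_\infty\le3$, and that $\vartheta$ has a solution $U$ with values within $\tau$ of the ball and $\sup_x\|U(\cdot,x)\|\le C$. Put $F(y,u)=f(u)+\vartheta(y)\cdot g(u)$. Let $F_j(y)$ and $g_j(y)$ be the $j$th Taylor coefficients of $F(y,\cdot)$ and $g$ at $U(\cdot,y)$. By Cauchy's estimates and the chain rule, their norms as multilinear maps over $\mathbb B$ are at most $C^{j+1}$.

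For bounded $b$, the equation $D(t)=\int_0^tK_{t-s}*\{F_1D+b\}(s)\,ds$ is solved by integrating $b$ against $G=\sum_{j\ge1}G^{(j)}$. Here $G^{(j)}$ is the space-time convolution of $j$ factors $K$, separated by multiplications by $F_1$. By (A.1) and the semigroup property,

$$|G^{(j)}(t,x;s,y)|\le\frac{C^j(t-s)^{j\kappa/2-1}}{\Gamma(j\kappa/2)}\,p_{2(t-s)}(x-y). \tag{A.5}$$

For the first component $G_0^{(j)}$ the leading factor is $p_t$, so $j\kappa$ may be replaced by $2+(j-1)\kappa$.

Define operators on $\mathbb B$ by $\mathcal G(x,y)b=\int_0^\cdot G(\cdot,x;s,y)b(s)\,ds$. To bound them, write $\bar b(t)=|b(0)|+\int_0^t|\dot b|$. Then $\overline{b_1b_2}\le\bar b_1\bar b_2$. For convolution in time with an integrable $\ell$, we also have $\overline{\ell*b}\le|\ell|*\bar b$, since $(\ell*b)'=\ell\,b(0)+\ell*\dot b$. Applying these inequalities factor by factor shows that $\|\mathcal G^{(j)}(x,y)\|$ is at most the time integral of a majorant of the form (A.5). Summing over $j$ gives, at $(x,y)$ and with the kernels $R$ evaluated at $x-y$,

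$$\|\mathcal G\|\le CR_\kappa,\quad\|\mathcal G-\mathcal G^{(1)}\|\le CR_{2\kappa},\quad\|\mathcal G_0\|\le CR_2,\quad\|\mathcal G_0-\mathcal G_0^{(1)}\|\le CR_{2+\kappa}. \tag{A.6}$$

*Step 3: all orders.* For small $D$, the function $U+D$ solves (2.1) with coefficient $\vartheta+\eta$ if

$$D(x)=\int\mathcal G(x,w)\Big\{\sum_{j\ge2}F_j(w)[D(w)^{\otimes j}]+\eta(w)\cdot\sum_{j\ge0}g_j(w)[D(w)^{\otimes j}]\Big\}dw. \tag{A.7}$$

Collecting terms of degree $r\ge1$ in $\eta$ defines kernels $D_r(x;y_1,\dots,y_r)$ recursively. Each is a finite sum of terms of two types:

$$\int\mathcal G(x,w)F_j(w)[D_{r_1}(w;\cdot),\dots,D_{r_j}(w;\cdot)]\,dw,\qquad j\ge2,\quad\textstyle\sum r_i=r,$$

$$\mathcal G(x,y_1)\,g_j(y_1)[D_{r_1}(y_1;\cdot),\dots,D_{r_j}(y_1;\cdot)],\qquad j\ge0,\quad\textstyle\sum r_i=r-1.$$

The factors $D_{r_i}$ depend on disjoint groups of variables, so their $L^p$ norms multiply. For the first type use Minkowski's inequality and $R_\kappa\in L^1$. For the second use Fubini's theorem and $R_\kappa\in L^p$. By induction, $\sup_x\|D_r(x;\cdot)\|_{L^p}$ is at most the $r$th Taylor coefficient of the solution $z(\lambda)$ of

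$$z=C\Big\{\sum_{j\ge2}(Cz)^j+\lambda\sum_{j\ge0}(Cz)^j\Big\},\qquad z(0)=0.$$

This solution is analytic at zero by the implicit function theorem, so its coefficients grow at most geometrically.

Taking $p=1$, the series for $D$ converges in $\mathbb B$, uniformly in $x$, when $\|\eta\|_\infty$ is small. Its sum has norm $O(\|\eta\|_\infty)$ and solves (A.7). Apply this first at $\theta\in\Theta$, using Step 1. For small $\epsilon$, every $\vartheta\in\Theta_\epsilon$ then meets the conditions of Step 2, so the argument applies at $\vartheta$ as well. Integrating the first component of $D_r$ against $\mu$ and symmetrizing gives $H_r^\vartheta$ and (A.3).

Re-expanding (2.2) gives

$$H_r^{\vartheta+\eta}=\sum_{m\ge r}\binom mr\int H_m^\vartheta(\cdot,y_{r+1},\dots,y_m)[\cdot,\eta(y_{r+1}),\dots,\eta(y_m)]\,dy. \tag{A.8}$$

This series converges in $L^p$ for small $\eta$, which proves holomorphy.

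*Step 4: the first two orders.* We have $D_1(x;y)v=\mathcal G(x,y)\{g(U(\cdot,y))\cdot v\}$, so (A.6) bounds $H_1^\vartheta$. The kernel $H_2^\vartheta(y,y')[v,v']$ is the symmetrization of

$$\int\Big\{\mathcal G_0(x,y)\,v\cdot g_1(y)[D_1(y;y')v']+\int\mathcal G_0(x,w)F_2(w)[D_1(w;y)v,D_1(w;y')v']\,dw\Big\}\mu(dx). \tag{A.9}$$

Its bound follows from (A.6), (A.2) and $\rho*R_\kappa\le C\rho$. □

By Taylor's formula and (A.4), for $\vartheta$ and $\vartheta+\eta$ in $\Theta_\epsilon$,

$$\Big\|\Phi_{\vartheta+\eta}-\Phi_\vartheta-\int H_1^\vartheta(y)[\eta(y)]\,dy\Big\|\le C\iint\rho(y)R_\kappa(y-y')|\eta(y)||\eta(y')|\,dy\,dy'. \tag{A.10}$$

**Lemma 2.** Suppose A1 holds and $\theta\in\Theta$. For a regional target with $d>2\kappa$, the matrices $M_l$ are continuous and, uniformly as $|y-y'|\to0$,

$$H_2^\theta(y,y')(T)=\Lambda_y^\theta(y-y')+o(|y-y'|^{\kappa-d}).$$

For a pointwise target with $d\ge4$, $H_1^\theta(y)(T)=N(y-x_0)\{g(U(T,x_0))+o(1)\}$ as $y\to x_0$.

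*Proof.* Take a regional target. By the first-component version of (A.5), the series for $\psi$ converges uniformly and is bounded. For $s<T$ its terms are continuous in $y$, being convolutions of bounded functions with integrable kernels. Hence $M_l$ is continuous.

The second term of (A.9) is $O(R_{2\kappa}(y-y'))$, which is negligible. By (A.6), replacing $\mathcal G$ by $\mathcal G^{(1)}$ inside $D_1$ changes the first term by the same order. This replaces $D_1(y;y')v'$, at time $t$, by

$$\int_0^tK_s(y-y')\,g(U(t-s,y'))\cdot v'\,ds. \tag{A.11}$$

For fixed $s_0>0$, the range $s>s_0$ contributes $O(1)$, and $\int_0^{s_0}K_s(\omega)\,ds=JN(\omega)+O(1)$ as $\omega\to0$. Since $U$ is uniformly continuous, (A.11) equals

$$JN(y-y')\,g(U(t,y))\cdot v'+o(|y-y'|^{\kappa-d})$$

for each $t>0$, uniformly in $y$. It is $O(|y-y'|^{\kappa-d})$ uniformly in $t$.

Now integrate against $\psi(t,y)\,v\cdot g_1(y)$, using dominated convergence, and symmetrize. The kernel $N$ is even and $\nabla N$ is odd, and for $\kappa=1$ the component $N$ of $JN$ is negligible. This gives the first expansion. The second follows from the same calculation for the first component of $D_1(x_0;y)$, using the last bound in (A.6). □

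## Appendix B: Proofs of formal statements

For an integrable symmetric kernel $h$ of $r$ observations, let $\mathbb U_nh$ denote the U-statistic of its completely centered version $(\delta_{z_1}-P)\otimes\dots\otimes(\delta_{z_r}-P)h$. For $r=0$, put $\mathbb U_nh=h$. Define

$$h_r^\zeta(Z_1,\dots,Z_r)=\zeta^rH_r^{\zeta\theta}(X_1,\dots,X_r)[V_1,\dots,V_r],\qquad h_r=h_r^1.$$

*Proof of Theorem 1.* For later use we treat the estimator $\hat\Phi_n^\lambda$ computed from the responses $\lambda V_i$, where $\lambda$ is complex and $|\lambda-1|\le\epsilon/4$. The required moment inequality is Lemma 3 below.

Let $\beta=3\kappa/(4d)$ if $d>2\kappa$, and $\beta=2/5$ otherwise. Define $p$ by $1-1/p=\beta$. By Lemma 1 and the conditional moment bound on $V$, the map $\zeta\mapsto h_r^\zeta$ is holomorphic into $L^p(P^r;\mathbb B)$ on the $\epsilon$-neighborhood of $[0,1]$, with norm at most $C^{r+1}$.

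Let $k_m=H_m^0(X_1,\dots,X_m)[V_1,\dots,V_m]$. By Hoeffding's decomposition, its U-statistic equals $\sum_{r\le m}\binom mr\mathbb U_n(P^{m-r}k_m)$. By (A.8), $\binom mrP^{m-r}k_m$ is the $m$th Taylor coefficient of $h_r^\zeta$ at $\zeta=0$. Therefore

$$\hat\Phi_n^\lambda=\sum_{r=0}^{m_n}\mathbb U_n\tilde h_r,\qquad\tilde h_r=\frac1{2\pi i}\oint h_r^\zeta\,Q_n(\lambda/\zeta)\,\frac{d\zeta}\zeta,$$

where the contour runs at distance $\epsilon/2$ from $[0,1]$.

The segment $[0,\lambda]$ lies strictly inside this contour. Hence $\lambda/\zeta$ ranges over a fixed compact subset of $\mathbb C\setminus[1,\infty)$. By (2.4) and Cauchy's formula,

$$\|\tilde h_r-h_r^\lambda\|_{L^p}\le C^{r+1}/n.$$

If $f$ and $g$ are linear, Steps 1–4 of Lemma 1 apply to every complex $\vartheta$ bounded by 3. The contour $|\zeta|=3$ then gives the same bound for $w_{n,m}=1$.

By Lemma 3, the terms with $r\ge3$ have total expected supremum norm at most

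$$\sum_{r=3}^{m_n}\{C(r/n)^\beta\}^r\le Cn^{-3\beta}.$$

Both $n^{-3\beta}$ and $n^{-1}$ are $o(\delta_n)$. Thus, uniformly in $P$ and $\lambda$,

$$E\|\hat\Phi_n^\lambda-\Phi_{\lambda\theta}-\mathbb U_nh_1^\lambda-\mathbb U_nh_2^\lambda\|_\infty=o(\delta_n). \tag{B.1}$$

We claim that $E\|\mathbb U_nh_2^\lambda\|_\infty\le C\delta_n$. If $d\le2\kappa$, this is Lemma 3 with $2\beta=4/5$. If $d>2\kappa$, put $q=d/(d-\kappa)<2$. Then $P(R_\kappa(X_1-X_2)>L\mid X_1)\le CL^{-q}$, and $\rho\in L^q$ for both kinds of target. Given the design, the $|V_i|$ are stochastically dominated by independent variables with tail $\min\{1,(\sigma/s)^3\}$, which have finite $q$th moments. Hence (A.4) gives

$$P(\|h_2^\lambda\|>L)\le CL^{-q}. \tag{B.2}$$

Lemma 3 now yields the bound $Cn^{-2(1-1/q)}=Cn^{-2\kappa/d}$. This proves the claim, and with it the second assertion of the theorem.

Finally, $\|h_1^\lambda\|\le C\rho(X)|V|$. For regional targets, and for pointwise targets with $d\le3$, this gives

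$$E\|h_1^\lambda\|^{5/2}\le C. \tag{B.3}$$

For pointwise targets with $d\ge4$, it gives $P(\|h_1^\lambda\|>L)\le CL^{-d/(d-2)}$. In each case Lemma 3 bounds the linear term by $Cr_n$. Since $\delta_n\le Cr_n$,

$$E\|\hat\Phi_n^\lambda-\Phi_{\lambda\theta}\|_\infty\le Cr_n. \tag{B.4}$$

Taking $\lambda=1$ completes the proof. □

**Lemma 3.** Let $h$ be a symmetric $\mathbb B$-valued kernel of order $r$, with $1\le r\le n$. For $1\le p\le2$,

$$E\|\mathbb U_nh\|_\infty\le C^r(r/n)^{r(1-1/p)}(E\|h\|^p)^{1/p}.$$

Suppose instead that $P(\|h\|>L)\le CL^{-q}$ for all $L>0$, with $r$ fixed. Then the left side is $O(n^{-r(1-1/q)})$ if $1<q<2$, and $O((n^{-1}\log n)^{1/2})$ if $q=2$ and $r=1$.

*Proof.* Take $r$ disjoint blocks of $b=\lfloor n/r\rfloor$ observations, with empirical measures $\mathbb P^1,\dots,\mathbb P^r$. Then $\mathbb U_nh$ is the average of $(\mathbb P^1-P)\otimes\dots\otimes(\mathbb P^r-P)h$ over all permutations of the sample. Symmetrizing one block at a time gives

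$$E\|\mathbb U_nh\|_\infty\le(2/b)^rE\|\Sigma\|_\infty,\qquad\Sigma=\sum_I\varepsilon_{i_1}\cdots\varepsilon_{i_r}a_I.$$

Here $I=(i_1,\dots,i_r)$ has one index in each block, $a_I=h(Z_{i_1},\dots,Z_{i_r})$, and the $\varepsilon_i$ are independent signs.

Condition on the data and put $A(t)=\sum_I\|a_I\|\bar a_I(t)$, a continuous nondecreasing function. For $s<t$ we have $\sum_I|a_I(t)-a_I(s)|^2\le A(t)-A(s)$. Khintchine's inequality, applied in each block together with Minkowski's inequality, gives $\|\Sigma(t)-\Sigma(s)\|_{L^4}\le C^r\{A(t)-A(s)\}^{1/2}$.

Divide $[s,t]$ into $2^j$ intervals with equal increments of $A$. The largest increment of $\Sigma$ at level $j$ has $L^4$ norm at most $C^r2^{-j/4}\{A(t)-A(s)\}^{1/2}$. Summing over $j$,

$$\Big\|\sup_{s\le u\le t}|\Sigma(u)-\Sigma(s)|\Big\|_{L^4}\le C^r\{A(t)-A(s)\}^{1/2}. \tag{B.5}$$

Also $E|\Sigma(0)|^2\le A(0)$. So the conditional mean of $\|\Sigma\|_\infty$ is at most $C^rA(T)^{1/2}\le C^r(\sum_I\|a_I\|^p)^{1/p}$. Jensen's inequality proves the first bound.

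For the others, split $h$ according to whether $\|h\|\le n^{r/q}$. Apply the first bound with $p=2$ to the bounded part and with $p=1$ to the rest. □

*Proof of Theorem 2. Two-point bounds.* Add Gaussian noise of small fixed variance to $\theta(X)$, so that the laws lie in $\mathcal P$. The divergence between the samples under the coefficients $0$ and $\eta$ is at most $Cn\|\eta\|_2^2$. By Le Cam's method (Tsybakov, 2009, Chapter 2), it suffices to find $\eta\in\Theta$ with $\|\eta\|_2^2=O(1/n)$ and $|\Phi_\eta(T)-\Phi_0(T)|\ge cr_n$. Note that the remainder in (A.10) is at most $C\|\eta\|_\infty\int\rho|\eta|$.

If $r_n=n^{-1/2}$, take $\eta=n^{-1/2}\eta_0$, where $\eta_0\in\Theta$ satisfies $\int H_1^0(y)[\eta_0(y)](T)\,dy\ne0$.

For a pointwise target with $d\ge4$, Lemma 2 and A2 give a unit vector $e$ and a ball about $x_0$ on which $H_1^0(y)[e](T)\ge c\rho(y)$. On this ball let

$$\eta(y)=c'e\min\{1,(a/|y-x_0|)^{d-2}\},$$

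and let $\eta=0$ elsewhere. For small fixed $c'$, the separation is at least a constant times $\int\rho|\eta|$. If $d\ge5$, this is of order $a^2$ and $\|\eta\|_2^2\asymp a^d$, so we take $a=n^{-1/d}$. If $d=4$, both quantities gain a factor $\log(1/a)$, and we take $a=(n\log n)^{-1/4}$.

*A random pattern.* It remains to treat regional targets with $d>4\kappa$. We first construct a centered random field $\chi$ of unit vectors on $I=[0,1)^d$. Its law at a point will not depend on the point, and the continuous function

$$c(y)=\int_I\int_IE\,\Lambda_y^0(\omega-\omega')[\chi(\omega),\chi(\omega')]\,d\omega\,d\omega'$$

will be nonzero at some $y_0$.

If $\kappa=2$, choose $y_0$ and a unit vector $e$ with $e^\top M_0(y_0)e\ne0$. Let $\chi\equiv\pm e$ with a random sign. Then $c(y_0)\ne0$ because $N>0$.

If $\kappa=1$, choose $y_0$, $l$ and unit vectors $e,e'$ with $e^\top(M_l-M_l^\top)(y_0)e'\ne0$. Halve $I$ in coordinate $l$. Let $\chi$ be constant on each half, with its pair of values uniform on

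$$\{(e,e'),\ (e',-e),\ (-e,-e'),\ (-e',e)\}.$$

An antisymmetric form takes the same value on all four pairs, and it vanishes when both points lie in the same half. The integral of $\partial_jN(\omega-\omega')$ over the product of the two halves vanishes for $j\ne l$, by reflection, and has a strict sign for $j=l$. So again $c(y_0)\ne0$.

*Separation.* Choose a small cube $Q$ about $y_0$ with $c_0=\int_Qc\ne0$. Tile $Q$ by cells of side $a$. Let $\eta_a$ consist of independent rescaled copies of $\chi$ on the cells, and let it vanish outside $Q$. For complex $|\lambda|\le\epsilon/2$, put

$$\phi_a(\lambda)=E\,\Phi_{\lambda\eta_a}(T)-\Phi_0(T).$$

Switch on the cells one at a time. At each step the linear term in (A.10) has mean zero, and the remainder is $O(a^{d+\kappa})$. Hence $|\phi_a|\le Ca^\kappa$.

The function $\phi_a$ is holomorphic and has no constant or linear term. By Lemma 2 and the independence of the cells, its quadratic coefficient is $a^\kappa(c_0+o(1))$. Cauchy's estimates now give

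$$\phi_a(\lambda)=a^\kappa\{(c_0+o(1))\lambda^2+O(|\lambda|^3)\}.$$

For a small fixed real $\lambda\ne0$ and all small $a$, therefore, $|\phi_a(\lambda)-\phi_{a/2}(\lambda)|\ge ca^\kappa$.

Resampling one cell changes the target by $O(a^d)$, by (A.4). The Efron–Stein inequality bounds its variance by $Ca^d=o(a^{2\kappa})$. Under the two priors $\lambda\eta_a$ and $\lambda\eta_{a/2}$, the target thus concentrates at values that are of order $a^\kappa$ apart.

*Indistinguishability.* Suppose no two design points share a cell of side $a$. Given the design, the noiseless responses are then independent, and they have the same laws under both priors. So the total variation distance between the two laws of the data is at most $n^2a^d/2$. Choose $a\asymp n^{-2/d}$ with $n^2a^d\le1$. Every test between the priors then errs with probability at least $1/4$ under one of them. Applying this to the test induced by an estimator proves the bound $n^{-2\kappa/d}$. □

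*Proof of Theorem 3.* We first derive a bootstrap expansion that holds in every dimension. The pairs $(X_i,W_iV_i)$ satisfy the model with the same $\theta$ and a larger $\sigma$. Let $\check\Phi_n^\lambda$ be the estimator built from them, so that $\hat\Phi_n^\circ=\check\Phi_n^{1/\bar W}$.

By (B.4) and Cauchy's formula,

$$E\sup_{|\lambda-1|\le\epsilon/8}\|\partial_\lambda(\check\Phi_n^\lambda-\Phi_{\lambda\theta})\|_\infty\le Cr_n.$$

Moreover, $\bar W-1=O_P(n^{-1/2})$, and $\partial_\lambda\Phi_{\lambda\theta}=Ph_1$ at $\lambda=1$. Hence $\hat\Phi_n^\circ=\check\Phi_n^1-(\bar W-1)Ph_1+o_P(r_n)$. Write $Y_i=h_1(Z_i)-Ph_1$ and apply (B.1) to both samples. Uniformly over $\mathcal P$, in supremum norm,

$$\hat\Phi_n^\circ-\hat\Phi_n=\frac1n\sum_{i=1}^n(W_i-1)Y_i+\mathbb U_n\{(W_1W_2-1)h_2\}+o_P(r_n), \tag{B.6}$$

where $\mathbb U_n$ now refers to the sample $(Z_i,W_i)$. For $d<4\kappa$, the second-order terms in (B.1) and (B.6) are $O_P(\delta_n)=o_P(n^{-1/2})$.

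To obtain uniformity, it suffices to take any sequence $P_n\in\mathcal P$ and to prove the claims along a further subsequence of any subsequence. The functions $A_n(t)=E\|Y_1\|\bar Y_1(t)$ are continuous, nondecreasing and uniformly bounded. Reparametrize time by $t+A_n(t)$, rescaled to $[0,1]$. This preserves supremum norms and makes $A_n$ uniformly Lipschitz, so that $E|Y_1(t)-Y_1(s)|^2\le C|t-s|$. By the Arzelà–Ascoli theorem and Kolmogorov's criterion, along a subsequence the covariances converge uniformly and $\xi_{P_n}$ converges weakly to a continuous Gaussian process $\xi$.

Let $W_i'$ be an independent set of weights. By (B.3) and Lyapunov's theorem, the three processes

$$n^{-1/2}\sum Y_i,\qquad n^{-1/2}\sum(W_i-1)Y_i,\qquad n^{-1/2}\sum(W_i'-1)Y_i$$

converge in finite-dimensional distributions to independent copies of $\xi$.

For tightness, divide $[0,1]$ into $L$ equal intervals, with increments $\Delta_j$, and put $\hat A_n=n^{-1}\sum\|Y_i\|\bar Y_i$. By symmetrization and (B.5), the largest oscillation of each process over these intervals has mean at most $CE\{\sum_j(\Delta_j\hat A_n)^2\}^{1/4}$. By (B.3), $E|\Delta_j\hat A_n-\Delta_jA_n|\to0$. The upper limit is therefore $O(L^{-1/4})$, and the three processes converge jointly in $C[0,1]$.

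It follows that the conditional mean of any bounded continuous function of the bootstrap process has the correct limiting expectation and vanishing variance. Since $C[0,1]$ is separable, the conditional law converges weakly in probability to that of $\xi$. This proves both assertions about $d_{BL}$, and shows that $\sqrt n\,\hat c_\alpha$ is tight.

Under the variance condition $\xi$ is not zero, so $\|\xi\|_\infty$ has a continuous distribution function. The distribution function of $\sqrt n\|\hat\Phi_n-\Phi_\theta\|_\infty$ converges to it uniformly, and so does its bootstrap counterpart, in probability. The coverage statement follows. □

*Proof of Theorem 4.* Write $h=h_2(\cdot,\cdot)(T)$. By (B.1), we need the joint limit of the linear term and of $n^{2\kappa/d}\mathbb U_nh$. Note that $2\kappa/d=2-2/q$.

*Tails.* Represent $V=\mathsf v(X,u)$, with $\mathsf v$ measurable and $u$ uniform and independent of $X$. Put $L=a^{\kappa-d}$ and substitute $X_2=X_1-a\omega$. Then

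$$L^qP(\pm h>L)=\int P\big(\pm a^{d-\kappa}H_2^\theta(X,X-a\omega)[\mathsf v(X,u),\mathsf v(X-a\omega,u')](T)>1\big)\,d\omega,$$

where $a\omega$ ranges over $[-1/2,1/2)^d$. By (A.4), the integrand is at most $\min\{1,C|\omega|^{3(\kappa-d)}\}$, which is integrable on $\mathbb R^d$.

Translations are continuous in $L^1$, so $\mathsf v(X-a\omega,u')\to\mathsf v(X,u')$ in probability as $a\to0$. By Lemma 2, the integrand tends to $P(\pm\Lambda_X^\theta(\omega)[V,V']>1)$ for almost every $\omega$; by homogeneity, the level one carries no mass for almost every $\omega$. Integrating in polar coordinates gives

$$L^qP(\pm h>L)\to c_\pm\quad\text{as }L\to\infty. \tag{B.7}$$

Since $\rho$ is bounded, the argument for (B.2) also gives

$$P(|h|>L\mid Z_1)\le C|V_1|^qL^{-q}. \tag{B.8}$$

*Poisson limit.* Let $\Pi_n$ be the point process of the values $h_{ij}=2n^{-2/q}h(Z_i,Z_j)$, $i<j$. We use the following theorem of Silverman and Brown (1978). A count of symmetric events indexed by pairs of i.i.d. observations is asymptotically Poisson if its mean converges, and if two events sharing one index have joint probability $o(n^{-3})$.

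Apply it to the number of $h_{ij}$ in a finite union of intervals bounded away from zero. The mean converges to the $\nu$-measure of that set, by (B.7). The joint probability is $O(n^{-4})$, by (B.8) and $2q\le3$. Thus means and void probabilities converge, and $\Pi_n$ converges to a Poisson process $\Pi$ with intensity $\nu$ on $[-\infty,\infty]\setminus\{0\}$ (Kallenberg, 1983, Theorem 4.7).

*Stable limit.* Up to a factor tending to one, $n^{2\kappa/d}\mathbb U_nh$ is the sum over $i<j$ of the completely centered $h_{ij}$. Split the kernel at $|h_{ij}|=\tau$. The small part has variance $O(\tau^{2-q})$, by (B.2) and orthogonality. With $h_{ij}^>=h_{ij}1\{|h_{ij}|>\tau\}$ and $\ell(z)=E(h_{12}^>\mid Z_1=z)$, the large part equals

$$\sum_{i<j}(h_{ij}^>-Eh_{ij}^>)-(n-1)\sum_i\{\ell(Z_i)-P\ell\}.$$

By (B.8), $|\ell(Z_i)|\le C_\tau n^{-2}|V_i|^q$, so the second term is $O_P(n^{-1/2})$. The first converges to $\int_{|x|>\tau}x\,d(\Pi-\nu)$. Letting $\tau\to0$ gives $S$.

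*Independence.* The linear term is negligible if $d>4\kappa$. For $d=4\kappa$, let $\chi$ be a bounded centered function of $Z$, and tilt $P$ by a density proportional to $\exp(\lambda\chi/\sqrt n)$. These densities tend to one uniformly, so both conditions for the Poisson limit are unaffected. That the law now depends on $n$ is harmless, since the observations can be written as functions of uniform variables.

By Le Cam's third lemma, any joint limit $(\Pi,G)$ of $(\Pi_n,n^{-1/2}\sum\chi(Z_i))$ under $P$ satisfies

$$E\{F(\Pi)e^{\lambda G}\}=EF(\Pi)\,Ee^{\lambda G}$$

for all real $\lambda$ and bounded continuous $F$. Thus $\Pi$ and $G$ are independent. Approximating $h_1(T)-Ph_1(T)$ by such $\chi$ in $L^2(P)$ proves the stated limit.

*Failure of the bootstrap.* For small $s>0$, consider

$$n^{2\kappa/d}\{(\hat\Phi_n-\Phi_\theta)+s(\hat\Phi_n^\circ-\hat\Phi_n)\}(T).$$

By (B.1) and (B.6), its second-order kernel is $\{1+s(W_1W_2-1)\}h$. The multiplier is bounded, positive and independent of the data. The preceding argument therefore gives an infinitely divisible limit with Lévy measure

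$$E\{1+s(W_1W_2-1)\}^q\,\nu=\{1+O(s^2)\}\,\nu.$$

If the bootstrap were consistent, the two scaled differences would be asymptotically independent and identically distributed. The Lévy measure would then be $(1+s^q)\nu$. Since $q<2$ and $\nu\ne0$, this is impossible for small $s$. □

*Proof of Theorem 5.* For $j=1,2$, divide $\mathbb T$ into $L$ equal slabs in coordinate $j$, and let $\theta$ be an independent random sign on each slab. As $L\to\infty$, the diffusivity $1+\theta/2$ converges weakly-$*$ to $1$, and its reciprocal to $4/3$, almost surely.

For such laminates, the homogenized tensor is diagonal. It has the harmonic mean $3/4$ in direction $j$ and the arithmetic mean $1$ in the other directions (Allaire, 2002, Section 1.3). The resolvents converge strongly in $L^2(\mathbb T)$, and hence so do the semigroups. Consequently $\Phi_\theta(T)$ tends to $e^{-3\pi^2T}\int\varphi\,d\mu$ for $j=1$, and to $e^{-4\pi^2T}\int\varphi\,d\mu$ for $j=2$.

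Except on an event of probability at most $n^2/L$, no two design points share a slab in either direction. The responses are then independent fair signs under both priors. With $L=n^3$, the total variation distance between the two laws of the data tends to zero, while the targets converge to different values. □
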